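# Noise and Diversity: An Exact Characterization for Stochastic Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Resampling duplicates particles. Flow matching samplers separate the duplicates by replacing the ODE with an SDE that has the same marginals and an adjustable noise strength. We determine how the resulting diversity can depend on this strength when the velocity field and the integration are exact. The correlations between duplicates run at strengths $a_1,\dots,a_m$ form a positive semidefinite matrix $G$ whose Pick matrix $[(1-G_{il})/(a_i+a_l)]$ is also positive semidefinite. We prove that there is no other constraint: every such $G$ is attained, to any accuracy, by one coordinate of a finitely supported data distribution. Consequently, doubling the noise changes the diversity by a factor between $1/2$ and $2$, and both limits are sharp. Diversity can also swing any number of times between nearly zero and nearly its maximum. After a rescaling of the noise axis, the same characterization holds for squared Euclidean distance and data in the plane. On the line, more noise never reduces the mean squared distance between duplicates.

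## 1. Introduction

Flow matching models (Lipman et al., 2023; Liu et al., 2023) generate samples by solving an ODE. This is an obstacle to sequential Monte Carlo, because the copies of a resampled particle never separate. Training-Free Targeted Flow (TFTF; Qu & Liu, 2026) removes the obstacle by switching, on an intermediate interval, to an SDE with noise schedule $\alpha(t)$. Every schedule gives the same marginals, so $\alpha$ can be tuned for diversity.

Qu and Liu compare the schedules $\alpha(t)=a/t$ for $a\in\{1,2,4,8\}$. They find that diversity generally grows with $a$, and explain this by the stronger separation of particles under stronger noise. The limits they identify are unstable weights and integration error. The explanation is correct for Gaussian data. It would also be correct for any time-homogeneous reversible diffusion, by the spectral theorem. In a flow model, however, the noise acts through a different operator at each time, and these operators need not commute.

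In this paper, we ask which curves of diversity against noise strength are possible for an exact model. An energy identity shows that the correlations between duplicates satisfy the Pick condition from the theory of bounded analytic functions. Our main result is the converse. The difficulty is that the operators cannot be prescribed separately at different times, since one data distribution determines all of them through the isotropic heat equation.

We overcome this in two steps. First, we realize every matrix satisfying the Pick condition by a sequence of contractions, each along a single direction. Second, we build data distributions whose flows perform these contractions one after another. One construction is high-dimensional and works at any prescribed noise strengths. The other is planar, measures diversity by Euclidean distance, and works at large noise strengths.

The characterization has several consequences. It gives the sharp bounds on what a change of schedule can gain or lose. It shows that the diversity of a coordinate can fall at every step of the grid $\{1,2,4,8\}$. It also identifies two as the smallest dimension in which more noise can bring duplicates closer together. These are worst-case statements, and they do not contradict the measurements of Qu and Liu on MNIST.

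## 2. Background

### 2.1. Stochastic Flows

Let $p_{\rm data}$ be compactly supported on $\mathbb R^d$. Let $\tilde X(t)=t\tilde X(1)+(1-t)\tilde X(0)$, where $\tilde X(1)\sim p_{\rm data}$ and $\tilde X(0)\sim\mathcal N(0,I)$ are independent. The exact velocity field is $v(x,t)=\mathbb E[\tilde X(1)-\tilde X(0)\mid\tilde X(t)=x]$. Qu & Liu (2026) show that the SDE

$$
dX=\{v(X,t)+\alpha(t)[-X+t\,v(X,t)]\}\,dt+\sqrt{2(1-t)\alpha(t)}\,dB \tag{1}
$$

preserves the marginals of $\tilde X$ for every $\alpha\ge0$. We call $a$ the *noise strength* when $\alpha(t)=a/t$. The ODE is the case $a=0$.

Fix $0<t_*<t_*+\delta<1$. Put $\sigma(t)=(1-t)/t$, and change variables to

$$
Z=\frac{X}{t\,\sigma(t_*)},\qquad s=\frac{\sigma(t)^2}{\sigma(t_*)^2},\qquad \tau=1-s .
$$

The times $t_*$, $t_*+\delta$ and $1$ become the levels $s=1$, $s=s_0\in(0,1)$ and $s=0$. The marginal at level $s$ is $p_s=p_0*\mathcal N(0,sI)$, where $p_0$ is a dilation of $p_{\rm data}$. We identify $p_0$ with $p_{\rm data}$, since the dilation does not affect our statements. Tweedie's formula turns (1) into

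$$
dZ=\tfrac{1+a}{2}\,\nabla\log p_s(Z)\,d\tau+\sqrt a\,dB. \tag{2}
$$

Because $\int|\nabla\log p_s|^2p_s\le d/s$, the ODE started from $Z\sim p_s$ has an almost sure limit $\Phi_s(Z)\sim p_0$, and

$$
\mathbb E|\Phi_s(Z)-Z|^2\le ds. \tag{3}
$$

### 2.2. Duplicated Particles

We follow the diversification stage that TFTF uses after resampling. Draw a parent from the marginal at time $t_*$ and make two copies. Run them independently through (1) on $[t_*,t_*+\delta]$, with strengths $a$ and $b$, and finish both with the ODE. Call the outputs $X^a$ and $\hat X^b$. Each has law $p_{\rm data}$.

A *feature* is a scalar- or vector-valued function $f$ with $\mathbb Ef=0$ and $\mathbb E|f|^2=1$ under $p_{\rm data}$. Define

$$
G_f(a,b)=\mathbb E\big[f(X^a)\cdot f(\hat X^b)\big],\qquad
D_f(a)=\tfrac12\,\mathbb E\big|f(X^a)-f(\hat X^a)\big|^2=1-G_f(a,a).
$$

The *diversity* $D_f(a)$ lies in $[0,1]$. It equals $0$ for identical outputs and $1$ for independent ones. We write $D_f(\alpha)$ for the same quantity under a general schedule. The *Euclidean feature* is the identity map, centered and multiplied by a scalar. Its diversity is the normalized mean squared distance between duplicates.

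**Remark 1.** This setting isolates the separation of duplicates from the effect of $\alpha$ on importance weights. It includes the exactly guided flow, on replacing $p_{\rm data}$ by $p_{\rm data}(\cdot\mid y)$.

### 2.3. Pick Matrices

Fix distinct positive numbers $a_1,\dots,a_m$. Among real symmetric $m\times m$ matrices, define the convex set

$$
\mathcal P=\left\{G:\ G\succeq0\ \text{ and }\ \left[\frac{1-G_{il}}{a_i+a_l}\right]_{i,l}\succeq0\right\}.
$$

For $c>0$, let $\rho_c(a)=(a-c)/(a+c)$. Then $[\rho_c(a_i)\rho_c(a_l)]\in\mathcal P$, because

$$
\frac{1-\rho_c(a)\rho_c(b)}{a+b}=\frac{2c}{(a+c)(b+c)}. \tag{4}
$$

The set $\mathcal P$ is closed under entrywise products, by the Schur product theorem and the identity $1-gg'=(1-g)+g(1-g')$.

More generally, Pick's theorem (see Agler & McCarthy, 2002) gives $[\rho(a_i)\rho(a_l)]\in\mathcal P$ whenever $\rho$ is holomorphic on the right half-plane, bounded by $1$ in modulus, and real on the positive axis.

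## 3. Diversity as a Function of Noise Strength

Throughout this section, $t_*$, $\delta$ and $a_1,\dots,a_m$ are arbitrary and fixed.

### 3.1. Constraints Valid for All Data

The generator of (2) is that of the ODE plus $\frac a2L_s$, where $L_s=\Delta+\nabla\log p_s\cdot\nabla$. The ODE part preserves inner products between functions, and $L_s$ is symmetric and nonpositive in $L^2(p_s)$. This yields the following constraint.

**Proposition 1** (Proof in Appendix A.2)**.** *For every dimension, data distribution and feature, the matrix $[G_f(a_i,a_l)]$ belongs to $\mathcal P$.*

The same argument compares schedules that are not proportional.

**Proposition 2** (Proof in Appendix A.3)**.** *Let $\alpha,\alpha'$ be continuous positive schedules with $1/M\le\alpha'/\alpha\le M$ on $[t_*,t_*+\delta]$. Then*

$$
D_f(\alpha)/M\le D_f(\alpha')\le M\,D_f(\alpha).
$$

*In particular, for $0<a<b$,*

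$$
\frac ab\,D_f(a)\le D_f(b)\le\frac ba\,D_f(a), \tag{5}
$$

*and for every such pair neither constant in (5) can be improved.*

### 3.2. Realizing Every Admissible Matrix

**Reducing to one direction at a time.** We first solve a linear version of the problem, in which the operators may be chosen freely.

**Proposition 3** (Proof in Appendix B)**.** *Let $G\in\mathcal P$ and $\varepsilon>0$. There are an integer $J$, a unit vector $\xi\in\mathbb R^J$ and a basis $b_1,\dots,b_J$ of $\mathbb R^J$ with $|b_j|<1$ such that the vectors*

$$
\xi_a=K_J^a\cdots K_1^a\,\xi,\qquad K_j=(I-b_jb_j^\top)^{1/2}, \tag{6}
$$

*satisfy $|\xi_{a_i}\cdot\xi_{a_l}-G_{il}|<\varepsilon$ for all $i,l$.*

**Making isotropic noise act sequentially.** Products of the form (6) arise when the coordinates of a correlated Gaussian vector $\theta$ are denoised one at a time. The flow (2) denoises all coordinates together. We therefore store each $\theta_j$ indirectly, as a small bias in the parities of many blocks of $k^j$ signs. The information in such a parity grows at rate of order $k^j$ as the noise level falls. For large $k$, the hidden coordinates are resolved on essentially disjoint time intervals. This gives our main result.

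**Proposition 4** (Proof in Appendix C)**.** *For every $G\in\mathcal P$ and $\varepsilon>0$, there are a dimension $d$ and a finitely supported $p_{\rm data}$ on $\mathbb R^d$ whose standardized last coordinate $f$ satisfies*

$$
|G_f(a_i,a_l)-G_{il}|<\varepsilon\qquad\text{for all }i,l.
$$

*Hence $\mathcal P$ is exactly the closure of the set of attainable matrices $[G_f(a_i,a_l)]$.*

Thus a list of diversities $(D_1,\dots,D_m)$ is attainable to arbitrary accuracy if and only if some $G\in\mathcal P$ has diagonal $(1-D_i)_i$. This is a semidefinite feasibility problem of size $m$.

**Euclidean diversity in the plane.** The coordinate in Proposition 4 has a small amplitude, so it contributes little to the Euclidean distance. A second construction controls that distance. It joins heavy atoms by chains of light atoms, with one gap in each chain. The width of a gap determines when particles can cross it, and the mass of the chain determines how often they do.

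**Proposition 5** (Proof in Appendix D)**.** *For every $G\in\mathcal P$ and $\varepsilon>0$, there are a finitely supported $p_{\rm data}$ on $\mathbb R^2$ and a number $\lambda>0$ such that the Euclidean feature satisfies*

$$
|G_f(\lambda a_i,\lambda a_l)-G_{il}|<\varepsilon\qquad\text{for all }i,l.
$$

Multiplying all strengths by $\lambda$ leaves $\mathcal P$ unchanged, so Proposition 1 shows that this characterization is also exact. The dimension cannot be lowered.

**Proposition 6** (Proof in Appendix A.4)**.** *If $d=1$ and $f$ is monotone, then $D_f(a)$ is nondecreasing in $a$. This includes the Euclidean feature.*

**Remark 2.** By (5), every $D_f$ is $1$-Lipschitz in $\log a$. Approximation on a fine grid therefore gives uniform approximation on any compact interval of positive strengths. In particular, every curve $1-\rho(a)^2$, with $\rho$ as in Section 2.3, is a locally uniform limit of diversity curves.

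## 4. Examples

The examples below are analytic calculations. The curves in Sections 4.2–4.4 are attained to arbitrary accuracy, in the sense of Propositions 4 and 5.

### 4.1. Gaussian Data

For $p_0=\mathcal N(0,\varsigma^2)$, equation (2) is linear and can be solved directly. The Euclidean feature has

$$
D_f(a)=1-\left(\frac{\varsigma^2+s_0}{\varsigma^2+1}\right)^{a},
$$

which is increasing and concave.

### 4.2. Decreasing Diversity

The function $\rho_c$ gives

$$
D(a)=\frac{4ac}{(a+c)^2}. \tag{7}
$$

For $c=1$, this curve decreases across the whole grid used by Qu and Liu.

| $\alpha(t)$ | $1/t$ | $2/t$ | $4/t$ | $8/t$ |
|---|---|---|---|---|
| Diversity | $1$ | $8/9$ | $16/25$ | $32/81$ |

### 4.3. Oscillating Diversity

Take $\rho=\prod_{j=1}^n\rho_{R^{2j}}$ with $R>1$. The curve $D=1-\rho^2$ equals $1$ at $R^2,R^4,\dots,R^{2n}$. At each odd power of $R$,

$$
D\le\sum_j\big(1-\rho_{R^{2j}}^2\big)\le 8\,(R^{-1}+R^{-3}+\cdots)=\frac{8R}{R^2-1}.
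$$

For large $R$, the duplicates alternate $n$ times between nearly identical and nearly uncorrelated feature values as the noise grows.

### 4.4. Antipodal Duplicates

Take $\rho_1$ and the strengths $1/R$ and $R$. As $R\to\infty$, the matrix $G$ tends to $\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. Proposition 5 then gives planar data and two noise strengths, at each of which the output is nearly determined by the parent. The two outputs are nearly reflections of each other through the data mean.

## 5. Related Work

The decomposition of a stochastic sampler into an ODE and a Langevin term appears in Karras et al. (2022). Cao et al. (2023) study how the noise strength affects the propagation of score error. Qu & Liu (2026) use the noise to separate resampled particles. Cha et al. (2026) discuss a trade-off between endpoint diversity and numerical accuracy under isotropic noise, and propose anisotropic noise. Our results involve neither score error nor discretization. We know of no earlier characterization of the attainable diversity curves.

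The closest earlier question is whether extra updates can slow the mixing of a Markov chain. Peres & Winkler (2013) and Fill & Kahn (2013) prove comparison theorems for monotone systems, and Proposition 6 adapts their idea to the flow. Holroyd (2011) gives counterexamples without monotonicity. Nearly lossless transport by repeated averaging, the effect seen in Section 4.4, is known from counterflow heat exchange (Mishchenko & Pshenichka, 2017) and from products of conditional expectations (Komisarski, 2017). These works choose the updates freely. We obtain the updates from one data distribution under the heat flow, and determine the whole attainable set.

The link between ordered products of matrix exponentials and contractive analytic functions is classical (Potapov, 1955). Propositions 1 and 3 belong to that circle of ideas, and we prove them directly. Tanana (2017) used noncommuting matrices in an anisotropic Gaussian flow to distinguish the heat flow map from optimal transport. Appendix C reproduces anisotropic Gaussian dynamics inside an isotropic flow, using a calculation of local asymptotic normality type. Appendix D uses the test function approach to the Kramers limit (cf. Evans & Tabrizian, 2016), with barriers that vary in time.

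## 6. Conclusion

The Pick condition describes exactly how the correlations between duplicated particles can depend on the noise strength. It limits how quickly diversity can change, but it permits a decrease as steep as any increase. A guarantee that more noise improves diversity must therefore use properties of the data. Our constructions need a very large dimension or a very large factor $\lambda$. We do not know which Euclidean diversity curves occur at prescribed moderate strengths.

## A. Constraints on the Correlations

### A.1. An Energy Identity

Write $\langle u,w\rangle_s=\int uw\,p_s$ and $\mathcal E_s(u,w)=\int\nabla u\cdot\nabla w\,p_s$, summing over components for vector-valued functions. Since $p_0$ has compact support, $\nabla\log p_s$ has linear growth and bounded spatial derivatives of every positive order, uniformly for $s\in[s_0,1]$.

Call a function *regular* if it is smooth and bounded, with bounded derivatives of every order. For regular $F$, let $u_a(s,x)$ be the expectation of $F$ at level $s_0$ when (2) starts from $x$ at level $s$. Then $u_a(s,\cdot)$ is regular and solves Kolmogorov's equation

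$$
\partial_su_a=\tfrac12\nabla\log p_s\cdot\nabla u_a+\tfrac a2L_su_a,\qquad u_a(s_0)=F. \tag{8}
$$

Let $\varphi(s,x)$ be bounded and Lipschitz in $x$, with $\partial_s\varphi$ of at most linear growth. Using $\partial_sp_s=\frac12\Delta p_s$ and integrating by parts, we get

$$
\frac d{ds}\langle u_a,\varphi\rangle_s=\big\langle u_a,\ \partial_s\varphi-\tfrac12\nabla\log p_s\cdot\nabla\varphi\big\rangle_s-\frac a2\,\mathcal E_s(u_a,\varphi). \tag{9}
$$

The Gaussian tails of $p_s$ remove all boundary terms. If $\varphi$ is a regular solution of the equation in (8) with a real parameter $b$ in place of $a$, this becomes

$$
\frac d{ds}\langle u_a,\varphi\rangle_s=-\frac{a+b}2\,\mathcal E_s(u_a,\varphi). \tag{10}
$$

Both identities remain valid when $a$ and $b$ depend continuously on $s$.

For a feature $f$, the relevant initial condition is $F=f\circ\Phi_{s_0}$, which has unit norm. The copies are conditionally independent given the parent, so

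$$
G_f(a,b)=\langle u_a(1),u_b(1)\rangle_1. \tag{11}
$$

The map $F\mapsto u_a(1)$ is a contraction from $L^2(p_{s_0})$ to $L^2(p_1)$. It therefore suffices to prove the inequalities below for regular $F$ of unit norm.

### A.2. Proof of Proposition 1

By (11), $[G_f(a_i,a_l)]$ is a Gram matrix. Integrating (10) gives

$$
\frac{1-G_f(a_i,a_l)}{a_i+a_l}=\frac12\int_{s_0}^1\mathcal E_s(u_{a_i},u_{a_l})\,ds,
$$

which is also a Gram matrix. ∎

### A.3. Proof of Proposition 2

Let $a(s)$ and $b(s)$ be the values of $t\alpha(t)$ and $t\alpha'(t)$ at level $s$. Let $D$ and $D'$ be the two diversities. By (10),

$$
D=\int a\,\mathcal E_s(u_a,u_a)\,ds,\qquad D'=\int b\,\mathcal E_s(u_b,u_b)\,ds.
$$

The hypothesis gives $a+b\le(M^{1/2}+M^{-1/2})\sqrt{ab}$. Expanding $\|u_a(1)-u_b(1)\|^2\ge0$ and applying Cauchy–Schwarz, we obtain

$$
D+D'\le2-2\langle u_a(1),u_b(1)\rangle_1=\int(a+b)\,\mathcal E_s(u_a,u_b)\,ds\le(M^{1/2}+M^{-1/2})\sqrt{DD'}.
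$$

This implies $D/M\le D'\le MD$.

For sharpness, apply Proposition 4 to the curve (7). Its ratio $D(b)/D(a)$ tends to $a/b$ as $c\to0$ and to $b/a$ as $c\to\infty$. ∎

### A.4. Proof of Proposition 6

One-dimensional flows preserve order, as do solutions of an SDE with additive noise driven by a common Brownian motion. Hence $f\circ\Phi_{s_0}$ is monotone. After a change of sign and an approximation, we may take $F$ regular and nondecreasing. Each $u_a(s,\cdot)$ is then nondecreasing.

Let $a<b$ and $g=u_a(1)+u_b(1)$. Let $\varphi$ solve

$$
\partial_s\varphi+\tfrac{b-1}2(\log p_s)'\varphi'+\tfrac b2\varphi''=0,\qquad\varphi(1)=g.
$$

This is the backward equation of a diffusion running in increasing $s$, so $\varphi(s,\cdot)$ is regular and nondecreasing. It is also the equation in (8) with parameter $-b$.

By (10), $\langle u_b,\varphi\rangle_s$ is constant, while $\langle u_a,\varphi\rangle_s$ has derivative $\frac{b-a}2\int u_a'\varphi'p_s\ge0$. The two agree at $s_0$. Therefore

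$$
D_f(b)-D_f(a)=\langle u_a(1)-u_b(1),\,g\rangle_1\ge0.\qquad∎
$$

## B. Proof of Proposition 3

The Cauchy matrix $[1/(a_i+a_l)]$ is positive definite, so small positive multiples of $I$ belong to $\mathcal P$. By convexity, we may assume $G\succ0$.

Let $A=\operatorname{diag}(a_i)$ and $P=[(1-G_{il})/(a_i+a_l)]$. For $r\in(0,1]$, put $G(r)=(1-r)\mathbf 1\mathbf 1^\top+rG$. Then $G(r)\succ0$ and $G'(r)=-AP-PA$.

Solve the linear equation

$$
W'=-W\,G(r)^{-1}PA,\qquad W(1)=G^{1/2},
$$

on $(0,1]$. Both $W^\top W$ and $G(r)$ solve

$$
Y'=-Y\,G(r)^{-1}PA-AP\,G(r)^{-1}Y,\qquad Y(1)=G,
$$

so they are equal. In particular, $W$ is invertible and

$$
W'=-HWA,\qquad H=W^{-\top}PW^{-1}\succeq0.
$$

Thus the $i$th column of $W$ solves $w'=-a_iH(r)w$, an equation whose forward propagators are contractions.

At a small time $r_0$, the columns have Gram matrix $\mathbf 1\mathbf 1^\top+O(r_0)$. They therefore lie within $O(\sqrt{r_0})$ of a common unit vector $\xi$. Starting all $m$ equations from $\xi$ at time $r_0$ changes their values at time $1$ by $O(\sqrt{r_0})$.

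Approximate $H$ uniformly on $[r_0,1]$ by a piecewise constant positive semidefinite function. By the spectral theorem, the propagator of each piece is a product of matrices $(I-bb^\top)^{a_i/2}$, with $|b|<1$ and $b$ independent of $i$. This gives the form (6) in $\mathbb R^m$.

Finally, add factors with $b=0$ until their number $J$ is at least $m$. Embed $\mathbb R^m$ in $\mathbb R^J$ and perturb the $b_j$ slightly into a basis. ∎

## C. Proof of Proposition 4

Take $\xi$, $b_j$ and $K_j$ from Proposition 3. It suffices to approximate $\xi_a\cdot\xi_b$ for $a,b\in\{a_1,\dots,a_m\}$.

### C.1. The Hidden Gaussian Vector

Define matrices $B_0,\dots,B_J$ by

$$
B_0e_j=K_1^{-1}\cdots K_j^{-1}b_j,\qquad B_j=K_jB_{j-1}.
$$

The vector $B_0e_j$ is a nonzero multiple of $b_j$ plus a combination of $b_1,\dots,b_{j-1}$. Hence all the $B_j$ are invertible. Also $B_je_j=b_j$.

Put $\Sigma_j=(B_j^\top B_j)^{-1}$. Then

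$$
\Sigma_{j-1}=B_j^{-1}K_j^2B_j^{-\top}=\Sigma_j-e_je_j^\top,
$$

so $\Sigma_J=\Sigma_0+I$. The hidden vector will be $\theta\sim\mathcal N(0,\Sigma_0)$.

For a diagonal matrix $V(\tau)=\operatorname{diag}(v_j(\tau))$, consider

$$
y'=\tfrac{1+a}2\,V'\,(\Sigma_0+V)^{-1}y. \tag{12}
$$

Suppose $v_j$ falls from $1$ to $0$, while $v_i=1$ for $i<j$ and $v_i=0$ for $i>j$. Then $\Sigma_0+V=\Sigma_j-(1-v_j)e_je_j^\top$. The Sherman–Morrison formula gives

$$
\frac{d(B_jy)}{dv_j}=\frac{1+a}2\,\frac{b_jb_j^\top}{1-(1-v_j)|b_j|^2}\,B_jy.
$$

The propagator of this stage is therefore $B_j^{-1}K_j^{1+a}B_j=B_{j-1}^{-1}K_j^aB_j$. If the stages occur in the order $J,J-1,\dots,1$, the total propagator is

$$
B_0^{-1}K_1^a\cdots K_J^aB_J. \tag{13}
$$

### C.2. Parity Blocks

Let $q_s=\frac12\mathcal N(1,s)+\frac12\mathcal N(-1,s)$ and $h(\tau,x)=\tanh(x/s)$, with $s=1-\tau$. Fix an integer $k\ge2$. On $\mathbb R^{k^j}$, let $q$ denote the product of $k^j$ copies of $q_s$, and put

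$$
h_j(\tau,x)=\prod_lh(\tau,x_l).
$$

For $|\beta|\le\frac12$, a *block of type $j$ and bias $\beta$* is a random point of $\{\pm1\}^{k^j}$ with probabilities proportional to $1+\beta\prod_lx_l$. Its noised density is $(1+\beta h_j)q$.

In this subsection, expectations and norms refer to $q$. Write

$$
\mathcal T=\partial_\tau+\tfrac12\nabla\log q\cdot\nabla,\qquad L=\Delta+\nabla\log q\cdot\nabla.
$$

Both $q$ and $h_jq$ solve the heat equation, so $\mathcal Th_j=-\frac12Lh_j$. Put

$$
w_j=\mathbb Eh_j^2,\qquad\kappa_j=\frac{w_j'}{2w_j},\qquad \varrho_j=\mathcal Th_j-\kappa_jh_j.
$$

Then $w_j'=2\,\mathbb E[h_j\mathcal Th_j]=\mathbb E|\nabla h_j|^2$, and $\varrho_j$ is orthogonal to both $1$ and $h_j$. Let $w$ and $\varrho$ denote the same quantities for the single factor $h$.

Direct calculation gives

$$
\partial_xh=\frac{\operatorname{sech}^2(x/s)}s,\qquad
\mathcal Th=\frac{(x+h)\operatorname{sech}^2(x/s)}{2s^2},\qquad
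q_s(x)\operatorname{sech}(x/s)=e^{-1/(2s)}\mathcal N(x;0,s).
$$

Hence $\mathbb E|\partial_xh|^4$ and $\|\varrho\|\le\|\mathcal Th\|$ are bounded for $\tau\in[0,1)$. Moreover, $w(0)>0$ and $w'$ is positive, continuous and bounded. It follows that $c\tau\le\log(w(\tau)/w(0))\le C\tau$ for absolute constants $c,C>0$.

We have $w_j=w^{k^j}$, and $\varrho_j$ is the sum of the $k^j$ orthogonal terms $\varrho(x_l)\prod_{l'\ne l}h(x_{l'})$. Therefore

$$
v_j(\tau):=\frac{w_j(0)}{w_j(\tau)}\in\big[e^{-Ck^j\tau},\,e^{-ck^j\tau}\big],\qquad\frac{\|\varrho_j\|^2}{w_j}\le Ck^j. \tag{14}
$$

From now on, $V=\operatorname{diag}(v_j)$ denotes this particular function of $\tau$.

### C.3. The Data and Their Statistics

Let $N$ be large and $\epsilon_j=(Nw_j(0))^{-1/2}$. Draw $\theta\sim\mathcal N(0,\Sigma_0)$. Given $\theta$, draw $N$ blocks of each type $j$, all independently, with bias

$$
\beta_j=\tfrac12\sin(2\epsilon_j\theta_j).
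$$

Let $p_0$ be the law of the resulting vector of signs. For a state $x$ with blocks $x_{ji}$, define

$$
y_j(\tau,x)=\epsilon_jv_j(\tau)\sum_{i=1}^Nh_j(\tau,x_{ji}).
$$

We will use $N\epsilon_j^2v_jw_j=1$, $|\beta_j|\le\epsilon_j|\theta_j|$ and $|\beta_j/\epsilon_j-\theta_j|\le\epsilon_j\theta_j^2$. Below, $(\theta,x)$ has its joint law at level $s$. The symbol $o_N(1)$ denotes a term tending to zero in $L^2$ as $N\to\infty$, uniformly in $\tau$, with $k$ fixed.

**Second moments.** Given $\theta$, the $y_j$ are independent, with means $\beta_j/\epsilon_j$ and variances $v_j+O(|\beta_j|)$. Thus

$$
\mathbb Ey=0,\qquad\mathbb E\,yy^\top=\Sigma_0+V+o_N(1). \tag{15}
$$

**Posterior mean.** We have

$$
\partial_{\theta_j}\log p_s(x\mid\theta)=\cos(2\epsilon_j\theta_j)\left[\frac{y_j}{v_j}-\epsilon_j\beta_j\sum_i\frac{h_j^2}{1+\beta_jh_j}(x_{ji})\right].
$$

Given $\theta$, the summands are independent, bounded by $2$, and have mean $w_j$. The right side is therefore $(y_j-\theta_j)/v_j+o_N(1)$.

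Let $\hat\theta=\mathbb E[\theta\mid x]$. Gaussian integration by parts in $\theta$ gives

$$
\hat\theta=\Sigma_0\,\mathbb E[\nabla_\theta\log p_s(x\mid\theta)\mid x]=\Sigma_0V^{-1}(y-\hat\theta)+o_N(1).
$$

Rearranging,

$$
V^{-1}(y-\hat\theta)=(\Sigma_0+V)^{-1}y+o_N(1). \tag{16}
$$

**Drift.** Let $\mathcal A=\partial_\tau+\frac{1+a}2\nabla\log p_s\cdot\nabla+\frac a2\Delta$, with $a$ replaced by $0$ for $s<s_0$. Define $\mathcal A_\theta$ in the same way from $p_s(\cdot\mid\theta)$. The score of a mixture is the posterior mean of the conditional scores, so $\mathcal Ay=\mathbb E[\mathcal A_\theta y\mid x]$.

On one block, $Lh_j=-2\mathcal Th_j$ gives

$$
\mathcal A_\theta h_j=(1-a)(\kappa_jh_j+\varrho_j)+\frac{1+a}2\,\frac{\beta_j|\nabla h_j|^2}{1+\beta_jh_j}.
$$

Since $v_j'=-2\kappa_jv_j$,

$$
\mathcal A_\theta y_j=-(1+a)\kappa_jy_j+\frac{1+a}2\,\epsilon_jv_j\beta_j\sum_i\frac{|\nabla h_j|^2}{1+\beta_jh_j}(x_{ji})+(1-a)\,\epsilon_jv_j\sum_i\varrho_j(x_{ji}).
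$$

Given $\theta$, the first sum has mean $2N\kappa_jw_j$ and variance $O(N)$. The middle term is thus $(1+a)\kappa_j\theta_j+o_N(1)$.

The summands of the last term have conditional mean zero, because $\varrho_j$ is orthogonal to $1$ and $h_j$. By (14), that term has $L^2$ norm at most

$$
|1-a|\left(\frac{3v_j\|\varrho_j\|^2}{2w_j}\right)^{1/2}\le C|1-a|\,k^{j/2}e^{-ck^j\tau/2}.
$$

The integral of this bound over $\tau$ is $O(k^{-1/2})$.

Now condition on $x$, use $\kappa_j(\hat\theta_j-y_j)=\frac12v_j'(y_j-\hat\theta_j)/v_j$, and apply (16). We obtain

$$
\mathcal Ay=\tfrac{1+a}2\,V'(\Sigma_0+V)^{-1}y+E,\qquad
\limsup_{N\to\infty}\int_0^1\|E\|_{L^2(p_s)}\,d\tau=O(k^{-1/2}). \tag{17}
$$

### C.4. Passing to the Limit

Let $Z_\tau$ be a copy run at strength $a$, and put $\bar y(\tau)=\mathbb E[y(\tau,Z_\tau)\mid Z_0]$. Since $Z_\tau\sim p_s$, Itô's formula and (17) show that $\bar y$ solves (12) with a forcing term obeying the bound in (17).

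As $\tau\to1$, the state converges to a vector of signs. Hence $y(\tau,Z_\tau)$ converges boundedly to $y(1,Z_1)$, where $y(1,\cdot)$ is defined by replacing each $h_j$ with the parity of its block.

The norm of the coefficient in (12) has integral at most $\frac{1+a}2J\|\Sigma_0^{-1}\|$, whatever $k$ is. By (14), the variation of $v_j$ outside

$$
I_j=[k^{-j-1/2},\,k^{-j+1/2}]
$$

tends to zero as $k\to\infty$. These intervals have disjoint interiors, lie in $[0,1-s_0]$ for large $k$, and occur in the order $J,\dots,1$. On $I_j$, the function $v_j$ falls from $1-o(1)$ to $o(1)$. Gronwall's inequality therefore shows that the propagator of (12) over $[0,1]$ converges to (13).

Let $f=\xi\cdot B_0y(1,\cdot)$. Letting first $N\to\infty$ and then $k\to\infty$, we get

$$
\mathbb E[f(Z_1)\mid Z_0]=\xi_a\cdot B_Jy(0,Z_0)+o(1)\qquad\text{in }L^2.
$$

By (15), the covariance of $B_Jy(0,Z_0)$ tends to $B_J\Sigma_JB_J^\top=I$. Also $\mathbb Ef=0$ and $\mathbb Ef^2\to|\xi|^2=1$. After normalizing $f$, equation (11) gives $G_f(a,b)\to\xi_a\cdot\xi_b$.

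### C.5. Turning the Feature into a Coordinate

Fix $k$ and $N$, and let $U\sim p_0$ have dimension $d$. Take $(U,\nu f(U))\in\mathbb R^{d+1}$ as the new data. For $\nu>0$, the standardized last coordinate equals $f(U)$. For $\nu=0$, the first $d$ coordinates follow the original flow.

Couple the flows for all $\nu\in[0,1]$ by using the same $U$, initial Gaussian noise and Brownian motions. On $s\ge s_1>0$, the drift is continuous in $\nu$ and uniformly Lipschitz in $x$. The states at level $s_1$ therefore converge in probability as $\nu\to0$.

For $s_1<s_0$, inequality (3) places each output within $\sqrt{(d+1)s_1}$ of that state in $L^2$, uniformly in $\nu$. So the outputs also converge in probability. Their first $d$ coordinates lie in a fixed finite set, and hence the correlations of the standardized last coordinate converge to $G_f(a,b)$. ∎

## D. Proof of Proposition 5

### D.1. Reduction to a Star Graph

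Consider a finite set with positive masses $\pi_i$. The *edge generator* on $\{i,i'\}$ with conductance $c$ has jump rates $c/\pi_i$ from $i$ to $i'$ and $c/\pi_{i'}$ from $i'$ to $i$, and no other jumps. We approximate the Gram matrix of the vectors (6) by products of exponentials of such generators.

**Finite state space.** Let $S_j$ act on $L^2(\mathcal N(0,I_J))$ by reflecting the argument in $b_j^\perp$. Put $r_j=-\frac14\log(1-|b_j|^2)$. Then $e^{ar_j(S_j-I)}$ maps the linear function $x\mapsto w\cdot x$ to $x\mapsto(K_j^aw)\cdot x$.

Let $\Pi$ be conditional expectation onto a finite partition. Along a refining sequence that generates the Borel sets, the uniformly bounded operators $\Pi(S_j-I)\Pi$ converge strongly to $S_j-I$, and their exponentials converge strongly as well. On the cells of the partition, each is a Markov generator reversible for the cell masses. Such a generator is a sum of edge generators.

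By the Lie–Trotter formula, the Gram matrix of (6) is therefore approximated by that of the functions

$$
e^{aQ_{J'}}\cdots e^{aQ_1}\,\Pi(\xi\cdot x),
$$

where each $Q_j$ is an edge generator.

**Adding a hub.** Add a state $0$ of small mass $\pi_0$, where the initial function is zero. Replace an edge $\{i,i'\}$ of conductance $c$ by the two edges $\{0,i\}$ and $\{0,i'\}$, each of conductance $2c$, acting together. The evolving function $g$ stays bounded by the maximum principle and satisfies

$$
\big(\pi_ig_i+\tfrac12\pi_0g_0\big)'=ac\,(g_{i'}-g_i),
$$

together with the symmetric equation for $i'$. By Gronwall's inequality, it agrees with the original evolution up to $O(\pi_0)$ away from the hub. A second use of Lie–Trotter separates the two edges. Dividing all masses and conductances by $1+\pi_0$ restores total mass one.

**Placing the states.** Regard the initial function as a map $i\mapsto z_i$ into the first axis of $\mathbb R^2$. Perturb it so that the points are distinct and no three are collinear, then center and normalize it.

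After relabeling, we have masses $\pi_0,\dots,\pi_n$ and points $z_0,\dots,z_n$ with $\sum\pi_iz_i=0$ and $\sum\pi_i|z_i|^2=1$. We also have generators $Q_1,\dots,Q_J$, where $Q_j$ has edge $\{0,i_j\}$ and conductance $c_j>0$. The functions

$$
z^a=e^{aQ_J}\cdots e^{aQ_1}z,\qquad a\in\{a_1,\dots,a_m\}, \tag{18}
$$

have a Gram matrix in $L^2(\pi)$ within $\varepsilon/2$ of $G$ in every entry. These objects are now fixed. Constants below may depend on them, on the strengths and on $s_0$.

### D.2. The Planar Data

Join $z_0$ to $z_{i_j}$ by an arc made of two segments, bending the straight connection slightly and differently for each $j$. The arcs can be chosen to meet each other and the points $z_i$ only at their endpoints. Mark the midpoint of the first segment of each arc.

Let $k\to\infty$ and set

$$
\ell_j=k^j,\qquad\Lambda=k^{J+1},\qquad\lambda=e^{\ell_J^2}.
$$

Dilate the picture by $\Lambda$, and put a heavy atom of mass $\pi_i$ at $\Lambda z_i$. From arc $j$, remove an open gap of length $2\ell_j$ centered at its marked point. Along each of the two remaining pieces, place light atoms of mass $\eta_j$, including one at each end, with arc-length spacing in $[\frac12,1]$. There are $O(\Lambda)$ light atoms.

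Near gap $j$, use orthonormal coordinates $(x_1,x_2)$ centered at the marked point, with $x_1$ running along the segment away from the hub. Let $\gamma_s$ be the density of $\mathcal N(0,s)$. The light atoms of this segment contribute $\eta_j\,g_j(s,x_1)\gamma_s(x_2)$ to $p_s$, where

$$
g_j(s,x_1)\asymp\gamma_s(\ell_j-|x_1|)\qquad\text{for }|x_1|\le\ell_j,\ s\in[s_0,1].
$$

Hence

$$
R_j(s):=\int_{-\ell_j}^{\ell_j}\frac{dx_1}{g_j(s,x_1)}\asymp\frac{e^{\ell_j^2/(2s)}}{\ell_j}.
$$

Choose $\eta_j$ so that $\omega_j(s)=\lambda\eta_j/(2c_jR_j(s))$ is a probability density on $[s_0,1]$. Then

$$
\lambda\eta_j\asymp\ell_je^{\ell_j^2/2},\qquad\omega_j(s)\asymp\ell_j^2\exp\!\Big(-\frac{\ell_j^2(1-s)}{2s}\Big). \tag{19}
$$

In particular, $\eta_j\le e^{-\ell_J^2/3}$ for large $k$, so the total mass is $1+o(1)$. We leave the measure unnormalized, which does not affect (2).

By (19), all but $o(1)$ of the mass of $\omega_j$ lies in

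$$
k^{-2j-1}\le1-s\le k^{-2j+1}. \tag{20}
$$

As $s$ increases, these intervals occur in the order $1,\dots,J$.

### D.3. Evolution of the Averages

By (3), $\Phi_{s_0}/\Lambda$ is within $o(1)$ in $L^2(p_{s_0})$ of $F(x)=\chi(x/\Lambda)$, where $\chi$ is a fixed smooth compactly supported map equal to the identity near the undilated arcs. Let $u$ solve (8) with strength $\lambda a$ and initial condition $F$. Then

$$
|u|\le C,\qquad\lambda\int_{s_0}^1\mathcal E_s(u,u)\,ds\le C, \tag{21}
$$

the second bound following from (10). Let $\bar u_i(s)$ be the mean of $u(s,\cdot)$ under $\mathcal N(\Lambda z_i,sI)$. Note that $\bar u_i(s_0)\to z_i$.

**Values at the ends of a gap.** Put $u_j^\pm(s)=\int u(s,\pm\ell_j,x_2)\gamma_s(x_2)\,dx_2$. We use two Gaussian estimates.

First, for a bounded smooth function $g$ on the line,

$$
\Big|g(0)-\int g\gamma_s\Big|\le\int|g'(x)|\int_{|x|}^\infty\gamma_s(x')\,dx'\,dx\le C\Big(\int|g'|^2\gamma_s\Big)^{1/2}.
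$$

This compares $u_j^\pm$ with the Gaussian mean of $u$ around the atom at that end of the gap.

Second, if $|z-z'|\le1$, the means of $u$ under $\mathcal N(z,sI)$ and $\mathcal N(z',sI)$ differ by at most

$$
C\Big(\int|\nabla u|^2\,d\mathcal N(z,sI)\Big)^{1/2}.
$$

This follows from Cauchy–Schwarz and the Gaussian Poincaré inequality, since the likelihood ratio has second moment at most $e^{1/s_0}$.

Summing along the chains of light atoms gives

$$
|u_j^+-\bar u_{i_j}|^2+|u_j^--\bar u_0|^2\le\frac{C\Lambda}{\eta_j}\,\mathcal E_s(u,u).
$$

By (19) and (21),

$$
\int_{s_0}^1\big(|u_j^+-\bar u_{i_j}|^2+|u_j^--\bar u_0|^2\big)\,\omega_j\,ds\le\frac{C\ell_j^2\Lambda}{\lambda\eta_j}\longrightarrow0. \tag{22}
$$

**Test functions.** Choose a small fixed $r>0$, and consider the open $r\Lambda$-neighborhood of the dilated arcs. For large $k$, removing the rectangles $\{|x_1|\le\ell_j,\ |x_2|<r\Lambda\}$ splits it into $n+1$ components, one containing each heavy atom. We take $r$ small enough that rectangle $j$ is at distance at least $r\Lambda$ from every atom other than the light atoms of its own segment.

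On rectangle $j$, let

$$
\psi_j(s,x_1)=\frac1{R_j(s)}\int_{-\ell_j}^{x_1}\frac{dx'}{g_j(s,x')}.
$$

Define $\varphi_i$ to be $1$ on component $i$ and $0$ on the other components. On rectangle $j$, set $\varphi_{i_j}=\psi_j$ and $\varphi_0=1-\psi_j$, and let the other $\varphi_i$ vanish. Multiply each $\varphi_i$ by a cutoff with gradient $O(1/\Lambda)$ that is supported in the neighborhood and equals $1$ within distance $r\Lambda/2$ of the arcs.

These functions are bounded and Lipschitz, with $|\nabla\varphi_i|\le C\ell_J$ and $|\partial_s\varphi_i|\le C\Lambda^2$. Their derivatives vanish within distance $r\Lambda/2$ of each heavy atom.

Apply (9), with strength $\lambda a$, to $\varphi_i$. Uniformly in $s$, we have $\langle u,\varphi_i\rangle_s=\pi_i\bar u_i+o(1)$. The first term on the right of (9) is at most

$$
C\Lambda^2\big(\Lambda\max_j\eta_j+e^{-c\Lambda^2}\big)=o(1).
$$

In the second term, discard the region farther than $r\Lambda/2$ from the arcs. In each rectangle, also discard the part of $p_s$ that does not come from the light atoms of its own segment. The discarded mass is at most $Ce^{-c\Lambda^2}$. By Cauchy–Schwarz and (21), the resulting error, integrated in $s$, is at most

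$$
C\ell_J\big(\lambda e^{-c\Lambda^2}\big)^{1/2}=o(1).
$$

Since $g_j\,\partial_{x_1}\psi_j=1/R_j$, the remaining contribution of gap $j$ to $\frac{\lambda a}2\mathcal E_s(u,\varphi_{i_j})$ is

$$
\frac{\lambda a\,\eta_j}{2R_j}\iint_{|x_1|\le\ell_j,\ |x_2|\le r\Lambda/2}\partial_{x_1}u\ \gamma_s(x_2)\,dx_1dx_2=a\,c_j\,\omega_j\,\big(u_j^+-u_j^-+o(1)\big).
$$

Its contribution for $\varphi_0$ has the opposite sign. Combining this with (22), we obtain, uniformly in $s$,

$$
\bar u(s)=z+a\sum_{j=1}^J\int_{s_0}^sQ_j\bar u(s')\,\omega_j(s')\,ds'+o(1). \tag{23}
$$

Each $\omega_j$ has mass one and concentrates on its own interval (20). Gronwall's inequality now gives $\bar u(1)\to z^a$, with $z^a$ as in (18).

### D.4. From Averages to Correlations

It remains to show that $u(1,\cdot)$ is nearly constant around each heavy atom. By (21), some $s'\in[1-\lambda^{-1/2},1]$ has $\mathcal E_{s'}(u,u)\le C\lambda^{-1/2}$. By (19) and (23), $\bar u(s')=\bar u(1)+o(1)$.

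The norm of $u$ is nonincreasing in $s$, by (10). The Gaussian Poincaré inequality at level $s'$ therefore gives

$$
\langle u,u\rangle_1\le\langle u,u\rangle_{s'}\le\sum_i\pi_i|\bar u_i(1)|^2+o(1).
$$

On the other hand,

$$
\langle u,u\rangle_1\ge\sum_i\pi_i\Big(|\bar u_i(1)|^2+\int|u(1,\cdot)-\bar u_i(1)|^2\,d\mathcal N(\Lambda z_i,I)\Big).
$$

Thus $u(1,\cdot)-z_i^a$ tends to zero in $L^2(\mathcal N(\Lambda z_i,I))$ for each $i$.

The light atoms have vanishing total mass, so the mean of $x/\Lambda$ under the data tends to $0$ and its second moment tends to $1$. By (11), the Euclidean feature satisfies

$$
G_f(\lambda a,\lambda b)\longrightarrow\sum_i\pi_i\,z_i^a\cdot z_i^b,\qquad a,b\in\{a_1,\dots,a_m\}.
$$

The limit is within $\varepsilon/2$ of the corresponding entry of $G$. Taking $k$ large completes the proof. ∎
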